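# Which Background Knowledge Can Be Built into SimplE Embeddings?

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that is built into the parameters of a link prediction model holds for all of its predictions, including those about unseen entities. For SimplE, such guarantees are known for symmetry, anti-symmetry, inversion and subsumption. We determine exactly which sets of closed path rules and negative constraints can be guaranteed without losing expressivity, when the legal entity embeddings form a convex set. There is one obstruction, which we call a *feedback loop*. Without it, SimplE guarantees the rules within the embedding size of its original expressivity bound. With it, no bilinear model of any size does. In particular, SimplE can guarantee all non-recursive Horn rules, transitive hierarchies and recursion in the middle of a path, but no bilinear model can guarantee left recursion, right recursion or unrestricted transitivity. We obtain a second exact characterization for real-analytic scoring functions, whose negative half applies to neural networks with analytic activations. Both conditions can be tested in linear time when there are no negative constraints, and are undecidable in general.

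## 1 Introduction

Knowledge graphs (KGs) often come with rules. A capital of a country lies in that country, a part of a part is a part, and nothing is its own hypernym. Embedding models complete a KG by scoring triples, and nothing in ordinary training makes the completed graph obey these rules.

Kazemi and Poole [9] established two properties of their model SimplE. It is fully expressive, and three kinds of rules can be imposed on it by tying parameters, so that they hold for all entity embeddings. They left other kinds of background knowledge to future work. Fatemi et al. [6] added subsumption by allowing only non-negative entity embeddings. Each of these rules concerns a single pair of entities. Rules that chain facts together are known to be out of reach when entity embeddings are unrestricted [8, 14].

In this paper, we ask how far the two properties can be combined. We allow any convex set of legal entity embeddings, which covers weight tying, non-negativity and norm bounds. We ask for which rules a model can guarantee the rules on all legal embeddings and still represent every ground truth that obeys them.

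For closed path rules and negative constraints, we show that: 1- bilinear models can do so exactly when the rules admit no feedback loop, 2- SimplE succeeds whenever any bilinear model does, 3- analytic models can do so exactly when the rules admit no loop of a more special kind, and 4- both conditions are easy to test without constraints and undecidable with them. The positive results also cover Horn rules with more general bodies, such as intersection.

## 2 Background and Notation

Let $\mathcal E$ be a set of $n$ entities and $\mathcal R$ a set of $m$ relations. The set $\mathcal R^\pm$ contains each relation $r$ and a formal inverse $r^{-1}$. We regard $(a,r,b)$ and $(b,r^{-1},a)$ as two **readings** of the same **fact**. A **ground truth** $\zeta$ specifies which facts are true. We write $\gamma$ for the number of true facts, and $\Delta$ for the largest number of true readings ending at one entity. $S_n$ is the simplex of probability vectors on $\mathcal E$.

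An **atom** is a triple whose two entities are replaced by variables. A **body** is a non-empty conjunction of atoms that is connected as a graph on its variables. A **constraint** has the form $\mathit{body}\Rightarrow\bot$. A **rule** has the form $\mathit{body}\Rightarrow(X,r,Z)$. Its head variables $X$ and $Z$ must be distinct, both must occur in the body, and neither may occur twice in one atom. A rule is **short** if its body has one atom and **long** otherwise.

A rule is **path-like** if $X$ and $Z$ each occur exactly once in its body. The main examples are the **closed path rules**
$$(X,p_1,Y_1)\wedge(Y_1,p_2,Y_2)\wedge\dots\wedge(Y_{j-1},p_j,Z)\Rightarrow(X,r,Z),\qquad p_i\in\mathcal R^\pm,$$
abbreviated $p_1\cdots p_j\Rightarrow r$. They include symmetry, inversion, subsumption, composition and transitivity. Constraints include irreflexivity, asymmetry and mutual exclusion.

Throughout, $\Sigma$ is a finite set of rules and constraints whose bodies have at most $k$ atoms. A **world** of $\Sigma$ is a finite ground truth satisfying $\Sigma$. Since bodies are connected, a disjoint union of worlds is a world.

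A **model** consists of a convex set $\Omega\subseteq\mathbb R^D$ of **legal embeddings** and a score $\phi_r:\Omega^2\to\mathbb R$ for each relation. We set $\phi_{r^{-1}}(x,y)=\phi_r(y,x)$. The model is **bilinear** if each score is affine in each argument, which allows thresholds and biases. It is **analytic** if each score is real analytic on an open set containing $\Omega^2$. A **SimplE** model of size $d$ has embeddings $x=[h_x;t_x]\in\mathbb R^{2d}$ and scores
$$\phi_r(x,y)=\tfrac12\big(\langle h_x,v_r,t_y\rangle+\langle h_y,v_{r^{-1}},t_x\rangle\big),\qquad \langle u,v,w\rangle=\textstyle\sum_j u[j]v[j]w[j].$$

A model **represents** $\zeta$ if the entities can be given legal embeddings under which true facts score positively and false facts negatively. It **enforces** $\Sigma$ if, for every assignment of legal embeddings to variables, a rule with positive body scores has a positive head score, and no constraint has all its body scores positive. Finally, $\Sigma$ is **enforceable** in a family of models if every world of $\Sigma$ is represented by a member that enforces $\Sigma$. For empty $\Sigma$, this is full expressivity.

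Strict separation matters here. The score $x^TA_ry$ on $S_n$, with entries $0$ for true facts and $-1$ for false ones, satisfies $\Sigma$ if zero is read as true. Such a model, however, never gives a fact a probability above one half.

## 3 Related Work

**Guarantees in Bilinear Models** have been obtained by tying parameters [9, 11] and by ordering relation vectors over non-negative embeddings [5, 6]. Our requirement that rules hold for all legal embeddings follows [6, 8]. Our constructions of size $nm$ and $\gamma+1$ use the coordinate layouts of [6, 9], with new weights and a restricted legal set.

**Limitations of Bilinear Models** have been proved for $\Omega=\mathbb R^D$. In that setting, a transitive bilinear form is symmetric [14], subsumption forces proportional relation matrices [8], and a thresholded version of SimplE satisfies composition only trivially [8]. These arguments do not extend to restricted legal sets, as [6] shows for subsumption. Testing transitivity on mixtures is also a classical idea in the theory of skew-symmetric bilinear utility [7].

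**Region-Based Approaches** represent a relation by a region. Gutiérrez-Basulto and Schockaert [8] show that arbitrary convex regions can model quasi-chained rules. Like them, we extend a finite world to convex combinations of its entities. Tractable families of regions are studied in [1, 4, 10, 12, 13], often with the aim of capturing precisely the consequences of a rule set in one embedding. Those results do not determine what the sign of a bilinear or analytic score can guarantee. For instance, the rule graphs of [13] handle $rp\Rightarrow r$ but not $prp\Rightarrow r$. For our question, the outcome is the reverse.

## 4 Feedback Loops: A Simple Yet Complete Obstruction

A true fact with a positive score stays positive when its embeddings move a little. A rule passes this tolerance from the atoms containing its head variables to its head.

**Example 1.** Suppose that $rr\Rightarrow r$ is enforced and $(a,r,b)$ and $(b,r,c)$ are true. We can move $a$ as far as the first fact allows, and independently move $c$ as far as the second allows. The fact $(a,r,c)$ must survive both moves together, so it must be more tolerant than either premise. This suggests a difficulty when a fact can help to derive itself.

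**Dependency Graph:** Given a world, take the readings of its true facts as nodes. Consider a rule, an assignment of entities making its body true, a head variable, and a body atom containing that variable. Read both the atom and the head starting from that variable, and draw the resulting edge
$$(a,p,b)\longrightarrow(a,r,c).$$
The edge is **long** if the rule is long.

**Loops:** A **one-sided loop** is a directed closed walk containing a long edge. Merging the two readings of every fact gives the **merged graph**. A **feedback loop** is a directed closed walk in the merged graph containing a long edge. Every one-sided loop gives a feedback loop.

**Theorem 1.** *Let $\Sigma$ consist of path-like rules and constraints.*

*(a) The following are equivalent: (i) $\Sigma$ is enforceable in bilinear models; (ii) $\Sigma$ is enforceable in SimplE models of size at most $\min(nm,\gamma+1,2\Delta+1)$; (iii) no world of $\Sigma$ has a feedback loop.*

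*(b) $\Sigma$ is enforceable in analytic models if and only if no world of $\Sigma$ has a one-sided loop.*

*In both parts, the absence of loops remains sufficient when the rules are not path-like.*

Part (a) follows from Propositions 2 and 3 below, and part (b) from Propositions 4 and 5. Table 1 lists some consequences, which are checked in Section 5.4.

*Table 1: Enforceability of some background knowledge.*

| Background knowledge | SimplE / bilinear | Analytic |
|---|---|---|
| Non-recursive rules, with any constraints | yes | yes |
| $rr\Rightarrow r$ with $r$ irreflexive (*hypernym*) | yes | yes |
| $prp^{-1}\Rightarrow r$ (*sameGeneration*) | yes | yes |
| $pq\Rightarrow r$ together with $qr\Rightarrow p$ | no | yes |
| $rp\Rightarrow r$ | no | no |
| $rr\Rightarrow r$, with or without symmetry | no | no |

## 5 Theoretical Analyses

### 5.1 Full Expressivity with Background Knowledge

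Fix a world $\zeta$ without a feedback loop. Contract the strongly connected components of its merged graph. The **level** $\ell(f)$ of a true fact is the length of the longest path ending at its component. Let $L$ be the largest level.

For $p,r\in\mathcal R^\pm$, write $p\sqsubseteq r$ if $p\Rightarrow r$ is a chain of zero or more short rules. Here a short rule $s\Rightarrow s'$ may also be used as $s^{-1}\Rightarrow s'^{-1}$. Write $p\equiv r$ if $p\sqsubseteq r\sqsubseteq p$. In that case, $(a,p,b)$ and $(a,r,b)$ have the same truth value and, when true, the same level. We call a short rule $p\Rightarrow r$ with $p\equiv r$ a **tying rule**.

The level strictly increases along every edge of every other rule. To see this, suppose an edge lies on a closed walk. The walk contains no long edge, so the edge comes from a short rule $p\Rightarrow r$, and the rest of the walk gives $r\sqsubseteq p$ or $r\sqsubseteq p^{-1}$. In the second case $p\sqsubseteq p^{-1}$, and hence $p^{-1}\sqsubseteq p$. In both cases $p\equiv r$.

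The next proposition turns levels into a guarantee on the whole simplex. We use the convention $A_{r^{-1}}=A_r^T$.

**Proposition 1.** *Given $B\ge1$, let*
$$K=8Bnk,\qquad \eta=\frac1{2nK^L},\qquad 0<\varepsilon\le\frac{\eta^2}{K^L}.$$
*Let $A_r[a,b]=\varepsilon K^{\ell(a,r,b)}$ for true facts and $A_r[a,b]\in[-B,-1]$ for false facts, with $A_p=A_r$ whenever $p\equiv r$. Then the scores $x^TA_ry$ on $S_n$ represent $\zeta$ and enforce $\Sigma$.*

*Proof.* The vertices of $S_n$ represent $\zeta$, and tying rules hold because their two matrices are equal. Consider any other member of $\Sigma$. Assign a vector $u_V\in S_n$ to each variable $V$ so that all body scores are positive.

For an atom $\alpha=(V,p,W)$, define
$$P_\alpha=\sum_{(i,p,j)\text{ true}}u_V[i]\,u_W[j]\,A_p[i,j],\qquad N_\alpha=\sum_{(i,p,j)\text{ false}}u_V[i]\,u_W[j].$$
Its score lies between $P_\alpha-BN_\alpha$ and $P_\alpha-N_\alpha$. So each body atom satisfies
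$$N_\alpha<P_\alpha\le\varepsilon K^L\le\eta^2.\tag{1}$$

Call entity $i$ *heavy* for $V$ if $u_V[i]\ge\eta$. An entity with the largest coordinate is heavy, since that coordinate is at least $1/n$. By (1), every assignment of heavy entities to the variables makes the body true in $\zeta$. This is impossible for a constraint, so constraints are enforced.

Now consider a rule with head $\beta=(X,r,Z)$. Let $O$ be the non-empty set of body atoms containing $X$ or $Z$.

First we bound $N_\beta$. Fix every variable other than $X,Z$ at an entity with the largest coordinate. This makes all body atoms outside $O$ true. Draw $X$ from $u_X$ and $Z$ from $u_Z$ independently. The head is false with probability $N_\beta$, and in that event some atom of $O$ is false. An atom $\alpha\in O$ contains at most one fixed variable, whose chosen coordinate is at least $1/n$. It is therefore false with probability at most $nN_\alpha$, and
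$$N_\beta\le n\sum_{\alpha\in O}N_\alpha.\tag{2}$$

Next we bound $P_\beta$. Draw a heavy entity for each variable independently, with probability proportional to its coordinate. The other entities have total mass at most $n\eta\le1/2$, so a heavy $i$ is drawn for $V$ with probability between $u_V[i]$ and $2u_V[i]$. Let $\mu_\alpha$ be the expected matrix entry of the fact obtained from $\alpha$.

Every outcome makes the body true, and gives the head a higher level than each atom of $O$. Hence $K\mu_\alpha\le\mu_\beta\le4P_\beta$ for $\alpha\in O$. Pairs of heavy entities contribute at most $\mu_\alpha$ to $P_\alpha$. The remaining pairs contribute at most $2n\eta\cdot\varepsilon K^L=\varepsilon\le\mu_\alpha$. Thus
$$P_\alpha\le2\mu_\alpha\le8P_\beta/K.\tag{3}$$

Combining (1)–(3) gives $BN_\beta<Bnk\cdot8P_\beta/K=P_\beta$. So the head has a positive score. ∎

**Proposition 2.** *Every world without a feedback loop is represented by a SimplE model of size $\min(nm,\gamma+1,2\Delta+1)$ that enforces $\Sigma$.*

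*Proof.* For the first two bounds, use Proposition 1 with $B=1$, and set $v_{r^{-1}}=0$ for $r\in\mathcal R$. The legal set will be an affine image of $S_n$ on which the SimplE score is $x^TA_ry$.

For size $nm$, index the coordinates by $(s,i)\in\mathcal R\times\mathcal E$. Put $h_x[s,i]=x[i]$ and $t_x[s,i]=(A_sx)[i]$. Let $v_r[s,i]$ be $2$ if $s=r$ and $0$ otherwise.

For size $\gamma+1$, use one coordinate for each true fact $f=(a,s,b)$ with $s\in\mathcal R$. Put $h_x[f]=x[a]$ and $t_x[f]=x[b]$. Let $v_r[f]$ be $2(1+A_r[a,b])$ if $s=r$ and $0$ otherwise. In one further coordinate, put $h_x=t_x=1$ and $v_r=-2$. Note that this legal set only requires non-negative, normalized entity parameters that are shared between coordinates.

For size $2\Delta+1$, we adapt the polynomial construction of Alon, Frankl and Rödl [2]. Assign distinct primes to the entities and to the $\equiv$-classes of $\mathcal R^\pm$, and denote them by $\pi_a$ and $\pi_r$. For each entity $b$, let $T_b=\{\pi_a\pi_r:(a,r,b)\text{ is true}\}$, so that $|T_b|\le\Delta$. Let $I_b$ be the polynomial of degree less than $|T_b|$ taking the value $\varepsilon K^{\ell(a,r,b)}$ at each such point, with $I_b=0$ if $T_b$ is empty. Define
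$$Q_b(w)=I_b(w)-2\prod_{u\in T_b}(w-u)^2.$$

At a point $\pi_a\pi_r$ with $(a,r,b)$ false, the product is a positive integer. Choose $B\ge1$ exceeding twice each of these integers by at least one. This fixes $K$. Then take $\varepsilon$ small enough that also $|I_b|\le1$ at all points $\pi_a\pi_r$. Now $Q_b$ has values in $[-B,-1]$ at the points of false facts.

Put $h_a=(\pi_a^j)_{j=0}^{2\Delta}$ and $v_r=(\pi_r^j)_{j=0}^{2\Delta}$, and let $t_b$ list the coefficients of $Q_b$. The score of $(a,r,b)$ is
$$\tfrac12\big(Q_b(\pi_a\pi_r)+Q_a(\pi_b\pi_{r^{-1}})\big).$$
These scores satisfy the hypotheses of Proposition 1. By bilinearity, the model enforces $\Sigma$ on the convex hull of the entity embeddings. ∎

### 5.2 Restrictions of Bilinear Models

Let $3\zeta$ be the union of three disjoint copies of a world $\zeta$. Suppose a model represents $3\zeta$, and write $a^i$ for the embedding of the $i$th copy of $a$. For a true fact $f=(a,r,b)$ of $\zeta$, the score $\phi_r(a^i,b^j)$ is positive for $i=j$ and negative otherwise. Let $F_{ij}$ be its absolute value. We call $F$ the **table** of $f$ and define the **tolerance**
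$$\tau(f)=\frac{(F_{11}F_{22}F_{33})^{1/3}}{\big(\prod_{i\ne j}F_{ij}\big)^{1/6}}>0.$$
Reversing the reading transposes the table and does not change $\tau$.

**Proposition 3.** *Suppose a bilinear model represents $3\zeta$ and enforces a path-like rule. Take an instance of the rule with a true body in $\zeta$ and head $h$. If the rule is short with body $f$, then $\tau(h)\ge\tau(f)$. If it is long, and $f,g$ are the facts given by the atoms containing $X,Z$, then*
$$1+\tau(h)\ge(1+\tau(f))(1+\tau(g)).\tag{4}$$
*Consequently, if all rules of $\Sigma$ are path-like and $\zeta$ has a feedback loop, no bilinear model represents $3\zeta$ and enforces $\Sigma$.*

*Proof.* Consider a long rule. The variables $X$ and $Z$ lie in different atoms, because an atom containing both would be disconnected from the rest of the body. Write $f=(a,p,b)$, $g=(b',q,c)$ and $h=(a,r,c)$, with tables $F,G,H$.

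Let $(i,j,l)$ be an ordering of $(1,2,3)$. Give each variable other than $X,Z$ the embedding of the $i$th copy of its entity. Give $X$ and $Z$ the legal embeddings
$$\frac{a^i+s\,a^j}{1+s}\quad\text{and}\quad\frac{c^i+t\,c^l}{1+t},\qquad\text{where }0\le s<\frac{F_{ii}}{F_{ji}},\quad 0\le t<\frac{G_{ii}}{G_{il}}.$$
All body scores are positive. The head score is a positive multiple of $H_{ii}-sH_{ji}-tH_{il}-stH_{jl}$. Letting $s$ and $t$ approach their upper limits gives
$$H_{ii}\ \ge\ \frac{F_{ii}}{F_{ji}}H_{ji}+\frac{G_{ii}}{G_{il}}H_{il}+\frac{F_{ii}G_{ii}}{F_{ji}G_{il}}H_{jl}.$$

Take geometric means over the six orderings. By Hölder's inequality, the geometric mean of a sum is at least the sum of the geometric means. Each of $(j,i)$, $(i,l)$ and $(j,l)$ runs once through the off-diagonal positions. Dividing by the geometric mean of the off-diagonal entries of $H$ gives $\tau(h)\ge\tau(f)+\tau(g)+\tau(f)\tau(g)$, which is (4).

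For a short rule, moving only $X$ gives $H_{ii}/H_{ji}\ge F_{ii}/F_{ji}$, and geometric means give $\tau(h)\ge\tau(f)$.

Thus $\tau$ never decreases along an edge of the merged graph, and strictly increases along long edges. This excludes feedback loops. ∎

The proof only uses that head scores are non-negative. A feedback loop therefore forces a violation with positive body scores and a strictly negative head score, which persists under small changes to the embeddings.

Inequality (4) also shows that the exponential dependence on $L$ in Proposition 1 cannot be removed.

**Corollary 1.** *Suppose a bilinear model enforces $r_ir_i\Rightarrow r_{i+1}$ for $0\le i<L$, and represents three entities on which every relation is the identity. If their scores have absolute values in $[1,M]$, then $M\ge2^{(L-1)/2}$.*

*Proof.* All tolerances lie in $[1/M,M]$, so (4) gives $1+M\ge(1+1/M)^{2^L}$. Take logarithms and use $\ln(1+M)\le M$ and $\ln(1+1/M)\ge1/(2M)$. ∎

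### 5.3 Family of Analytic Models

Analytic models include networks of any width and depth with tanh, sigmoid, softplus or GELU activations. By reparameterization, they also cover legal sets that are analytic images of convex sets, such as spheres.

**Proposition 4.** *If all rules of $\Sigma$ are path-like and a world $\zeta$ has a one-sided loop, then no analytic model represents $3\zeta$ and enforces $\Sigma$.*

*Proof.* Suppose there is such a model. All readings on the loop start at the same entity $a$. Rotate the loop so that its last edge is long, and let it start and end at $(a,r,b)$. For $t\in[0,1]$ and $y\in\Omega$, put
$$x(t)=(1-t)a^1+ta^2,\qquad g_y(t)=\phi_r(x(t),y).$$

Fix $i\in\{1,3\}$, and take $y,y'$ in a small neighbourhood $U_i$ of $b^i$ relative to $\Omega$. In the rule instance behind each edge, give the head variable defining that edge the value $x(t)$. Give the other variables the embeddings of the $i$th copies of their entities, with two changes. First, replace $b^i$ by $y$ in the initial reading. This value passes unchanged through any initial short edges and becomes the value of a non-head variable in the first long rule. Second, give the other head variable of the last rule the value $y'$.

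In each rule, $x(t)$ occurs in only one body atom. If $U_i$ is small enough, all other body atoms remain positive. We obtain a chain of analytic functions of $t$, from $g_y$ to $g_{y'}$, each non-negative wherever its predecessor is positive.

For small $U_i$, all these functions are non-zero at $t=0$, because the facts of $3\zeta$ have non-zero scores. So they have finitely many zeros in $[0,1]$. Outside a finite set, $g_y>0$ therefore implies $g_{y'}>0$, and the converse follows by exchanging $y$ and $y'$. Hence the finite set $C_i\subset(0,1)$ of points where $g_y$ changes sign is the same for all $y\in U_i$.

Fix $t\in(0,1)$. Let $\nu$ be the least order of vanishing of $g_y$ at $t$ over all $y\in\Omega$, attained at $y^*$. The derivative $g_y^{(\nu)}(t)$ is analytic in $y$ and non-zero at $y^*$. It has finitely many zeros on the segment from $b^i$ to $y^*$, so some $y\in U_i$ has order exactly $\nu$. Thus $t\in C_i$ if and only if $\nu$ is odd. As $\nu$ does not depend on $i$, we get $C_1=C_3$.

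However, $g_{b^1}(0)>0>g_{b^1}(1)$, so $|C_1|$ is odd. Both $g_{b^3}(0)$ and $g_{b^3}(1)$ are negative, so $|C_3|$ is even. This is a contradiction. ∎

**Proposition 5.** *Every world without a one-sided loop is represented by a model with $\Omega=\mathbb R$ and polynomial scores that enforces $\Sigma$.*

*Proof.* For each true reading, let $\lambda$ be the largest number of long edges on a walk ending there. It is finite because no walk repeats a long edge. Put $\rho=2^{\lambda-\max\lambda-2}\le1/4$. Then $\rho$ never decreases along an edge, and at least doubles along a long edge.

Embed the entities as distinct integers. For each true fact $f=(a,r,b)$ with $r\in\mathcal R$, define
$$q_f(x,y)=\Big(\frac{x-a}{\rho(a,r,b)}\Big)^2+\Big(\frac{y-b}{\rho(b,r^{-1},a)}\Big)^2.$$
Let $\phi_r=-\prod_f(q_f-1)$, where $f$ ranges over the true facts of $r$. The ellipses $q_f\le1$ of one relation are disjoint, so $\phi_r$ is positive exactly in their interiors and negative outside them. The model represents the world.

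If a body has positive scores, rounding its variables to the nearest integers makes it true in the world. So constraints are enforced, and the rounded head $h$ of a rule is true. For a short rule, the ellipse of $h$ contains that of the body. For a long rule, both squares in $q_h$ are below $1/4$. In either case the head score is positive. ∎

Continuity would not suffice in Proposition 4. With entities at distinct integers, take the maximum of $\frac14-\max(|x-a|,|y-b|)$ over the true facts $(a,r,b)$, or $-1$ if there are none. This piecewise linear score enforces every $\Sigma$ by the same rounding argument.

### 5.4 Complexity of Testing the Conditions

The **relation graph** of $\Sigma$ has nodes $\mathcal R^\pm$. It has an edge $p\to r$ whenever a body atom and the head of a rule, read from a common head variable, have relations $p$ and $r$. The edge is long if the rule is.

**Corollary 2.** *A set of path-like rules without constraints is enforceable in analytic models if and only if no long edge of its relation graph lies on a directed cycle. It is enforceable in SimplE if and only if this holds after merging each $r$ with $r^{-1}$. Both conditions can be tested in linear time.*

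*Proof.* A loop in a world projects to a closed walk in the corresponding relation graph. Conversely, the ground truth with one entity and all facts true is a world, and its dependency graph is the relation graph. Apply Theorem 1 and compute strongly connected components. ∎

This gives the last four rows of Table 1. In each negative case, three entities already witness the failure. For the first row, call $\Sigma$ **non-recursive** if its relations can be numbered $1,\dots,m$ so that each head has a larger number than the relations in its body. This number increases along every edge. For the second row, every world is a strict partial order. Number its entities in a compatible linear order. The distance between the two entities of a fact then increases along every edge.

**Proposition 6.** *For closed path rules with constraints, enforceability is undecidable, both in bilinear and in analytic models.*

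*Proof.* It is undecidable whether a context-free grammar without empty productions generates all of $\{0,1\}^+$ [3]. Take such a grammar with start symbol $S$, and add a new nonterminal $T$ generating $\{0,1\}^+$. Use as relations the letters $0,1,\#$, the nonterminals, and one more relation $r$. For every production $N\to w$ and all letters $\sigma,\sigma'$, include the rules
$$\sigma\sigma^{-1}\,w\,\sigma'\sigma'^{-1}\Rightarrow N\qquad\text{and}\qquad r\sigma\Rightarrow r.$$
Add constraints forbidding a path $\#S\#$, a path $\#\#$, and the atom $(X,T,X)$.

Suppose a world has a feedback loop. No dependency edge enters a letter fact or leaves a nonterminal fact. So the loop consists of $r$-facts, and yields a closed walk of letter facts in the world. Every entity on that walk has an outgoing letter, and hence a path $\sigma\sigma^{-1}$ to itself. By induction on derivations, any stretch of the repeated walk spelling a word generated by $N$ has its ends related by $N$. The constraint on $T$ forces the walk to contain $\#$. The other two constraints force the word between consecutive occurrences of $\#$ to be non-empty and not generated by $S$.

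Conversely, suppose $S$ does not generate some $w\in\{0,1\}^+$. Take a directed cycle spelling $\#w$. Make $(a,N,b)$ true exactly when a forward walk from $a$ to $b$ spells a word generated by $N$. Add one entity related by $r$ to every entity on the cycle. Every path $\sigma\sigma^{-1}$ returns to its start, so the rules hold. The constraints hold because the cycle has exactly one $\#$ and its remaining edges spell $w$. The $r$-facts form a one-sided loop.

By Theorem 1, in either family the rules are enforceable exactly when $S$ generates $\{0,1\}^+$. ∎

### 5.5 Fixing the Model Before Seeing the Data

Enforceability allows the model to depend on the world, whereas parameters are normally tied before training. The next proposition shows that this distinction does not change which rules can be guaranteed.

**Proposition 7.** *Suppose no world of $\Sigma$ has a feedback loop. For each $n$, there is a single SimplE model of size $2nm+3$ that enforces $\Sigma$ and represents every world on $n$ entities.*

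*Proof.* Number these worlds $1,\dots,J$. Their disjoint union is a world with entities $(g,i)$, where $g$ is the number of a world. Take its levels and the constants of Proposition 1 for $B=1+2J^2$. Let $A_r^g$ be the $n\times n$ matrix with the prescribed entries at the true facts of world $g$, and $-1$ elsewhere. Define
$$A_r[(g,i),(g',j)]=\tfrac12\big(A_r^g[i,j]+A_r^{g'}[i,j]\big)-2(g-g')^2.$$
The entries with $g\ne g'$ lie in $[-B,-1]$, so Proposition 1 applies.

Index $2nm$ coordinates by $(s,l)\in\mathcal R^\pm\times\mathcal E$, and put
$$h_{(g,i)}[s,l]=\mathbb 1[l=i],\qquad t_{(g,i)}[s,l]=A_s^g[l,i],\qquad v_r[s,l]=\mathbb 1[s=r].$$
Append $(g^2,g,1)$ to $h_{(g,i)}$, $(-2,4g,-2g^2)$ to $t_{(g,i)}$, and $(1,1,1)$ to $v_r$ for every $r\in\mathcal R^\pm$. The SimplE scores are then the entries of $A_r$. Let $\Omega$ be the convex hull of these entity embeddings. ∎

This legal set may have exponentially many vertices. In two common cases, explicit linear inequalities suffice. Consider SimplE of size $n^2$ with $h_x[i,j]=x[i]$ and $t_x[i,j]=x[j]$ for $x\in S_n$. With $v_r[i,j]=2A_r[i,j]$ and $v_{r^{-1}}=0$, its score is $x^TA_ry$. For every member of $\Sigma$ and every assignment of entities to its variables, require
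$$\sum_{\alpha\in\text{body}}A(\alpha)\le A(\text{head}),\tag{5}$$
where $A(\alpha)$ is the entry of the resulting fact and $A(\bot)=0$.

**Proposition 8.** *Suppose no atom of $\Sigma$ repeats a variable. Every solution of (5) enforces $\Sigma$. A world is represented by some solution if either 1- $\Sigma$ is non-recursive, or 2- $\Sigma$ consists of closed path rules without inverses and the world has no directed cycle.*

*Proof.* Given vectors in $S_n$ for the variables, draw entities from them independently and take expectations in (5). The sum of the body scores is at most the head score, or at most zero for a constraint. This proves the first claim.

In any world, the indicator that a head is false is at most the number of false body atoms. The same holds for $\bot$, with indicator one. In case 1, if $r$ has number $c$, put $A_r[i,j]=\frac12k^{c-m-1}-\mathbb 1[(i,r,j)\text{ false}]$. The positive terms of a body sum to at most that of its head, and to at most $1/2$ for a constraint. In case 2, number the entities in topological order and put $A_r[i,j]=(j-i)/n-\mathbb 1[(i,r,j)\text{ false}]$. The first terms telescope along a path. In both cases (5) holds and the entries have the required signs. ∎

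## 6 Conclusion

We characterized the path-like rules and constraints that bilinear models can guarantee while remaining fully expressive, and showed that SimplE can guarantee all of them. Analytic scores extend this class strictly, but still cannot guarantee unrestricted transitivity. Our results concern representation, and we have not tested the constructions in training. Questions that remain include: 1- finding an exact condition when a head variable occurs in several body atoms, where we have only a sufficient one, 2- extending the explicit inequalities of Proposition 8 to all enforceable rule sets, and 3- bounding how often a rule must be violated when it cannot be enforced.
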